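# ARACNE Is Exact on Networks with Loops up to a Sharp Threshold, Beyond Which Mutual Information Does Not Identify the Network

Claude

*Autonomous unpublished manuscript*

# Abstract

**Background**

ARACNE infers an interaction network from the mutual information (MI) of pairs of genes. Margolin et al. proved that it is exact on trees. Their guarantee for networks with loops assumes inequalities between MIs, and does not say which networks satisfy them.

**Results**

We extend the tree theorem to networks with loops, arbitrary state spaces and arbitrary bounded pair potentials. Suppose that degrees are at most $\Delta\ge3$, interaction strengths are at most $\theta$, and every edge has MI above $I_0$. If $(\Delta-1)\theta\le1$, equality included, ARACNE is exact once all loops have length at least $3\log(1/I_0)/\log(1/\theta)+70$. As $I_0\to0$, this length is optimal up to a constant factor. If $(\Delta-1)\theta>1$ and $I_0$ is small, no loop length suffices for any method, because exponentially many networks share the same pairwise MIs. On Erdős–Rényi graphs of mean degree $c$, the transition is at $c\theta=1$.

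**Conclusions**

On these classes, the unmodified algorithm attains the best threshold possible for any method based on pairwise MI values.

# Background

Genes that do not interact can still be statistically dependent through intermediaries. ARACNE [1] removes such indirect dependencies by deleting the weakest MI in each triplet of genes. Its main theorem states that this is exact when the network is a tree with pairwise interactions, the case also solved by Chow and Liu [2].

The algorithm is meant for networks with loops, and is expected to succeed when they are locally tree-like [1, 3]. Theorem 3 of [1] expresses this expectation through inequalities between MIs. It leaves open whether long loops imply those inequalities. The difficulty is that the signal along a path decays exponentially with its length, while the number of paths can grow exponentially.

Here we find the exact point at which the second effect wins. Up to and including that point, ARACNE recovers the neighbors of every gene with a loop-free surrounding of moderate radius. Beyond it, pairwise MIs no longer determine the network.

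**Theoretical Background**

We use the pairwise model of [1]. Gene $i\in\{1,\dots,N\}$ takes values in a standard Borel space, and

$$P(dx)=\frac1Z\exp\Big[-\sum_{(ij)\in G}\phi_{ij}(x_i,x_j)\Big]\prod_i\nu_i(dx_i).\tag{1}$$

The probability measures $\nu_i$ are arbitrary and absorb the one-gene potentials. The pair potentials are bounded and measurable. Boundedness is automatic for finite state spaces. We write $\partial v$ for the neighbors of $v$ in the graph $G$. The *girth* of $G$ is the length of its shortest loop.

For a kernel $K(x,y)$ bounded between positive constants, define

$$J(K)=\frac14\sup_{x,x',y,y'}\log\frac{K(x,y)K(x',y')}{K(x,y')K(x',y)},\qquad t(K)=\tanh J(K).$$

These quantities do not change when $K$ is multiplied by a positive function of one variable. The *strength* of an edge is $\theta_{ij}=t(e^{-\phi_{ij}})$. For an Ising coupling $J_{ij}$ it equals $\tanh|J_{ij}|$. Throughout, $\theta\in(0,1)$ is an upper bound on all strengths.

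**Restrictions on the interaction structure**

We call a network *$B$-damped* if its directed edges carry numbers $z_{u\to v}\in[1,B]$ with

$$\sum_{w\in\partial v\setminus\{u\}}\theta_{vw}\,z_{v\to w}\le z_{u\to v}.\tag{2}$$

If degrees are at most $\Delta$ and $(\Delta-1)\theta\le1$, we may take $z\equiv1$. More generally, write the left side of (2) as $Az$, where $A$ is the weighted non-backtracking matrix. If $A$ has spectral radius below 1, then $z=\sum_{n\ge0}A^n\mathbf 1$ satisfies (2). This allows hubs. It also covers every forest, whatever its strengths, since there $A$ is nilpotent.

# Algorithm

**Mutual Information**

Let $I_{ij}$ be the MI of genes $i$ and $j$, in nats, and fix a threshold $I_0\in(0,1]$. The algorithm receives estimates $\hat I_{ij}$. Our positive results require only that

$$\Big|\sqrt{\hat I_{ij}}-\sqrt{I_{ij}}\Big|\le\frac{(1-\theta)\sqrt{I_0}}{10}\quad\text{for all }i\ne j.\tag{3}$$

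**Data Processing Inequality**

ARACNE first joins all pairs with $\hat I_{ij}>I_0$. It then marks the edge of smallest estimated MI in every triangle of this graph, and deletes all marked edges. We say that it is *correct at gene $k$* if its output edges at $k$ are exactly the true edges $(jk)$ with $\hat I_{jk}>I_0$. All proofs are in Appendix A.

**Theorem 1.** Let the network be $B$-damped, assume (3), and put

$$r=\left\lceil\frac{3}{\log(1/\theta)}\,\log\frac{350\,B}{(1-\theta)^2\sqrt{I_0}}\right\rceil .$$

ARACNE is correct at every gene $k$ for which the genes within distance $r+1$ of $k$ induce a tree.

The rest of the network may contain short loops. In a forest every ball is a tree, so $I_0$ can be arbitrarily small, and we recover Theorem 1 of [1] for model (1).

The next theorem shows that the result is sharp. For $\Delta\ge3$, let $\mathcal N(\Delta,\theta,I_0,g)$ be the class of networks with degrees at most $\Delta$, strengths at most $\theta$, girth at least $g$, and $I_{ij}>I_0$ on every edge.

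An *ambiguous family of size $n$* consists of $2^n$ networks that have identical one-gene marginals and identical pairwise MIs, and whose graphs are obtained from one graph by adding all subsets of $n$ further edges. Any procedure that sees only these marginals and MIs misclassifies $n/2$ of those edges on average over the family.

**Theorem 2.** Let $L=\log(1/I_0)/\log(1/\theta)$.

(a) If $(\Delta-1)\theta\le1$ and $g\ge3L+70$, ARACNE with error-free MIs reconstructs every network in $\mathcal N(\Delta,\theta,I_0,g)$ exactly.

(b) If $(\Delta-1)\theta\le1$ and $4\le g<(L-1)/2$, the class contains an ambiguous family of size 1.

(c) If $(\Delta-1)\theta>1$, there is $\alpha=\alpha(\Delta,\theta)>0$ such that, for every $I_0<\alpha$ and every $g$, the class contains ambiguous families of size at least $\alpha N$ with $N$ arbitrarily large. All their edges have strength at least $\alpha$.

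The genes in (b) and (c) have at most three states.

Thus, for fixed small $I_0$, the necessary girth stays bounded as $\theta$ increases to $1/(\Delta-1)$ and is still finite at that value. For any larger $\theta$, it is infinite once $I_0$ is small enough.

**Algorithmic Complexity**

The algorithm is unchanged and makes $O(N^3)$ comparisons. For genes with at most $q$ states, Hoeffding's inequality and the uniform continuity of MI show that plug-in estimates from $C(q,\theta,I_0)\log(N/\delta)$ independent samples satisfy (3) with probability at least $1-\delta$.

# Results

**Comparative Algorithms**

*Methods using pairs.* Bento and Montanari [4] show that correlation thresholding recovers a homogeneous zero-field Ising ferromagnet when $\theta<1/(2\Delta)$, with no girth condition. They also show that it can fail when the coupling exceeds a constant times $1/\Delta$. They relate the failure of simple algorithms to the Ising phase transition, while noting that the two do not coincide.

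The closest positive result is that of Anandkumar and Valluvan [5]. They build local trees from pairwise distances on graphs of large girth, and they also allow hidden nodes. They assume correlation decay. For Ising models their condition is $\Delta\theta<1$, and the required girth diverges as this product approaches 1. For fully observed networks, Theorem 2 reaches the exact boundary $(\Delta-1)\theta=1$ with no such divergence, and does so for all bounded potentials. To our knowledge, a matching impossibility result for all MI-based methods was not previously known.

*Methods using larger sets.* Conditional tests [6] and greedy conditioning [7] recover locally tree-like graphs under correlation decay. In particular, [6] treats Ising models on Erdős–Rényi graphs with $c\theta<1$. With full samples, nondegenerate discrete models of bounded degree can be learned at any fixed strength [8, 9]. For Ising models, moments of an order that grows with the total coupling at a node suffice [10]. All these methods use joint statistics of more than two genes, so Theorem 2(c) does not apply to them.

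**Synthetic Networks**

One of the benchmark topologies in [1] is the Erdős–Rényi graph. Its maximum degree is unbounded, and it may have short loops. Its threshold is determined by the mean degree.

**Theorem 3.** Let $\Gamma$ contain each pair of $N$ genes independently with probability $c/N$. Consider all networks with $G\subseteq\Gamma$ and strengths at most $\theta$.

(a) If $c\theta<1$, there is a set $S$ of genes, independent of the choice of network on $\Gamma$, with $\mathbb E|S|\le C(c,\theta,I_0)$. For every such network, under (3), ARACNE is correct at all genes outside $S$.

(b) If $c\theta>1$, there is $\alpha=\alpha(c,\theta)>0$ such that, with probability tending to 1, these networks include an ambiguous family of size at least $\alpha N$. All its edges have strength and MI at least $\alpha$.

Some exceptional genes are needed in (a), because $\Gamma$ contains a triangle with probability bounded away from zero.

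# Discussion

Long loops alone do not justify pruning by the data processing inequality. Their combined influence must also be damped, and Theorems 2 and 3 determine how much damping is needed.

The impossibility results concern MI values. Complete pair marginals do determine a discrete pairwise model, although recovering it from them is computationally hard in general [11, 12].

Several questions remain. The girth bounds in Theorem 2(a) and (b) differ asymptotically by a factor of six. Theorem 3 does not cover $c\theta=1$. Our ambiguous families use some three-state genes, and we do not claim the same ambiguity for binary networks. Unbounded potentials, including Gaussian ones, lie outside model (1).

# Conclusions

The exactness of ARACNE extends from trees to damped networks with long loops, holds gene by gene, and tolerates estimation error. For bounded-degree and Erdős–Rényi networks, no other use of the pairwise MI values achieves a larger threshold.

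# Appendices

**Appendix A – Proofs of Theorems**

Put $\kappa=1-\theta$ and $\varepsilon=\kappa\sqrt{I_0}/100$. For a subgraph $H\subseteq G$ and distinct vertices $i,k$ of $H$, define

$$K^H_{ik}(x_i,x_k)=\int\prod_{e\in H}e^{-\phi_e}\prod_{l\ne i,k}\nu_l(dx_l),\qquad T_H(i,k)=\sup_{(\nu_l)}t(K^H_{ik}).$$

The supremum is over all one-gene probability measures. We set $T_H(k,k)=1$. The function $T_H$ is symmetric. Conditioning on $x_j$ gives a network on $G-j$ with new one-gene measures, so $T_{G-j}$ controls the conditional laws.

**Lemma 1.** (i) If $K(x,z)=\int K_1(x,y)K_2(y,z)\nu(dy)$, then $t(K)\le t(K_1)t(K_2)$.

(ii) Any two of the probability measures $W(dy\,|\,x)\propto K(x,y)\nu(dy)$ are within total variation distance $t(K)$.

*Proof.* For a positive $2\times2$ matrix $M$, let $S(M)=\sqrt{M_{11}M_{22}}+\sqrt{M_{12}M_{21}}$. Then

$$\tanh\Big(\frac14\log\frac{M_{11}M_{22}}{M_{12}M_{21}}\Big)=\frac{\det M}{S(M)^2}.\tag{4}$$

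(i) Let $a=t(K_1)$ and $b=t(K_2)$, and fix $x,x',z,z'$. After rescaling one row of $K_1$, the ratio $K_1(x,y)/K_1(x',y)$ lies in $[\frac{1-a}{1+a},\frac{1+a}{1-a}]$ for all $y$. Hence $(K_1(x,y),K_1(x',y))$ is a nonnegative combination of the columns of

$$R_a=\begin{pmatrix}1+a&1-a\\1-a&1+a\end{pmatrix}.$$

Treat $K_2$ in the same way and integrate over $y$. The rescaled $2\times2$ block of $K$ is then $M=R_aCR_b$, where $C$ has nonnegative entries. Therefore $\det M\le16ab\,C_{11}C_{22}$. Dropping $C_{12}$ and $C_{21}$ and applying Cauchy–Schwarz gives

$$\sqrt{M_{11}M_{22}}\ge2(1+ab)\sqrt{C_{11}C_{22}},\qquad\sqrt{M_{12}M_{21}}\ge2(1-ab)\sqrt{C_{11}C_{22}}.$$

So $S(M)^2\ge16C_{11}C_{22}$, and (4) is at most $ab$.

(ii) For an event $E$ with $0<\nu(E)<1$, let $M$ have rows $(W(E|x),W(E^c|x))$ and $(W(E|x'),W(E^c|x'))$. Integrating the inequality that defines $J(K)$ over $y\in E$, $y'\notin E$ shows that (4) is at most $t(K)$. Here $\det M=W(E|x)-W(E|x')$, and $S(M)\le1$ by Cauchy–Schwarz. ∎

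**Lemma 2.** For $i\ne k$,

$$\operatorname{artanh}T_H(i,k)\le\sum_{l\in\partial_Hi}\operatorname{artanh}\big(\theta_{il}\,T_{H-i}(l,k)\big).\tag{5}$$

Consequently $T_H(i,k)\le\sum_p\theta^{|p|}$, where $p$ runs over the self-avoiding paths from $i$ to $k$ in $H$.

*Proof.* Fix two values $x,x'$ of gene $i$, and list its neighbors in $H$ as $l_1,\dots,l_n$. Let $\Phi_s(y)$ be the integral defining $K^H_{ik}$ at $x_k=y$, with $x_i=x$ in the first $s$ edge factors at $i$ and $x_i=x'$ in the others. Then

$$\frac{K^H_{ik}(x,y)}{K^H_{ik}(x',y)}=\prod_{s=1}^n\frac{\Phi_s(y)}{\Phi_{s-1}(y)}.$$

Fix $s$ and put $l=l_s$. The other edge factors at $i$ are frozen, so they act as one-gene terms. If $l\ne k$, then, up to a common function of $y$, $\Phi_s$ and $\Phi_{s-1}$ are the rows $\xi=x$ and $\xi=x'$ of

$$\int e^{-\phi_{il}(\xi,x_l)}K^{H-i}_{lk}(x_l,y)\,\nu_l(dx_l),$$

with $K^{H-i}_{lk}$ computed from modified one-gene measures. By Lemma 1(i), the oscillation in $y$ of $\log(\Phi_s/\Phi_{s-1})$ is at most $4\operatorname{artanh}(\theta_{il}T_{H-i}(l,k))$. If $l=k$, the same bound follows from the definition of $\theta_{ik}$. Summing over $s$ proves (5). The path bound follows by induction, since $\tanh$ is subadditive on $[0,\infty)$. ∎

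**Lemma 3.** (i) If $T_G(i,k)\le\varepsilon$, then $\sqrt{I_{ik}}\le5\varepsilon$.

(ii) If $i,j,k$ are distinct and $T_{G-j}(i,k)\le\varepsilon$, then

$$\sqrt{I_{ik}}\le\sqrt{(1+5\varepsilon)\,T_G(i,j)\,I_{jk}}+5\varepsilon .$$

*Proof.* Suppose a pair has density proportional to $K$ with respect to a product measure. Its density relative to the product of its marginals is

$$\frac{\iint K(x,y)K(x',y')}{\iint K(x,y')K(x',y)}\in\big[e^{-4J(K)},e^{4J(K)}\big],$$

where the integrals are over $x',y'$. If $t(K)\le\varepsilon$, this density is within $4\varepsilon/(1-\varepsilon)^2\le\gamma:=5\varepsilon$ of 1. The MI is the integral of $f(u)=u\log u-u+1$ evaluated at this density, and $0\le f(u)\le(u-1)^2$. This proves (i).

For (ii), let $Q=P_jP_{i|j}P_{k|j}$. The same density bound, conditionally on $x_j$, gives $|dP_{ijk}/dQ-1|\le\gamma$. Hence $\lambda=dP_{ik}/dQ_{ik}$ satisfies $|\lambda-1|\le\gamma$.

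Let $u$ be the density of $Q_{ik}$ relative to $P_i\otimes P_k$, and let $I_Q=\int f(u)$ be the MI of $i,k$ under $Q$. The identity

$$f(\lambda u)=\lambda f(u)+uf(\lambda)+(\lambda-1)(u-1)$$

and Pinsker's inequality give

$$I_{ik}\le(1+\gamma)I_Q+\gamma^2+\gamma\sqrt{2I_Q}\le\big(\sqrt{(1+\gamma)I_Q}+\gamma\big)^2.$$

A channel whose output laws are pairwise within total variation distance $\eta$ contracts relative entropy by the factor $\eta$ [13]. Under $Q$, the genes $k,j,i$ form a Markov chain. Applying Lemma 1(ii) to the channel $P_{i|j}$ therefore gives $I_Q\le T_G(i,j)I_{jk}$. ∎

**Lemma 4.** Under (3), ARACNE is correct at $k$ if the following hold.

1. $T_G(i,j)\le\theta+\varepsilon$ for all $j\in\{k\}\cup\partial k$ and $i\ne j$.
2. For each $i\notin\{k\}\cup\partial k$, either $T_G(i,k)\le\varepsilon$, or $T_{G-j}(i,k)\le\varepsilon$ for some $j\in\partial k$.
3. For each $j\in\partial k$ and $i\notin\{j,k\}$, either $T_{G-j}(i,k)\le\varepsilon$ or $T_{G-k}(i,j)\le\varepsilon$.

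*Proof.* Write $s_{uv}=\sqrt{I_{uv}}$ and $s_0=\sqrt{I_0}$. We claim that, for distinct $u,v,w$ with $v\in\{k\}\cup\partial k$,

$$T_{G-v}(u,w)\le\varepsilon\ \text{ and }\ \hat I_{uw}>I_0\quad\Longrightarrow\quad\hat I_{uw}<\min(\hat I_{uv},\hat I_{vw}).\tag{6}$$

We have $(1+5\varepsilon)(\theta+\varepsilon)\le\theta+7\varepsilon\le(1-0.4\kappa)^2$. So condition 1 and Lemma 3(ii) give

$$s_{uw}\le(1-0.4\kappa)s_{vw}+0.05\kappa s_0.$$

By (3), $s_{uw}>0.9s_0$, and hence $s_{vw}>0.85s_0$. It follows that $s_{vw}-s_{uw}>0.29\kappa s_0$. This exceeds twice the error allowed in (3), so $\hat I_{uw}<\hat I_{vw}$. Exchanging $u$ and $w$ completes the proof of (6).

Let $i$ be a non-neighbor of $k$. If $T_G(i,k)\le\varepsilon$, Lemma 3(i) and (3) place $\hat I_{ik}$ below the threshold. Otherwise, if $(ik)$ passes the threshold, condition 2 and (6) make it the strictly weakest edge of a triangle, and it is deleted.

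Now let $(jk)$ be a true edge that passes the threshold. In any triangle $\{i,j,k\}$ of the thresholded graph, condition 3 and (6) show that $(ik)$ or $(ij)$ is strictly weakest. So $(jk)$ is never marked. ∎

*Proof of Theorem 1.* Put $m=\varepsilon/(2B)\le1$ and $b_d=\theta^{d-1}\operatorname{artanh}\theta$. Since $\operatorname{artanh}\theta\le\theta/\kappa$ and $350^3>5\cdot200^3$, the choice of $r$ gives

$$b_r\le\kappa m^3/5.\tag{7}$$

For $0\le s\le\theta$, let $F_s(h)=\operatorname{artanh}(s\tanh h)$. On $[0,\infty)$ this function is increasing, concave and $s$-Lipschitz, with

$$F_s'(h)=\frac{s(1-\tanh^2h)}{1-s^2\tanh^2h}\le s(1-\kappa\tanh^2h).$$

Integrating, and using $m-\tanh m\ge m^3/5$, gives $F_s(m)\le s(m-\kappa m^3/5)$. Concavity and (7) then give, for $z\ge1$,

$$F_s(mz+b_r)\le zF_s(m)+sb_r\le smz.\tag{8}$$

Let $o$ be any gene whose ball of radius $r$ induces a tree, and root this tree at $o$. For a subgraph $H$ containing $o$ and $v\ne o$, put $h_H(v)=\operatorname{artanh}T_H(v,o)$. Put $b_H(v)=b_d$ if $H$ contains a path of length $d\le r$ from $v$ to $o$, and $b_H(v)=0$ otherwise. Such a path must be the tree path.

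We prove by induction on the number of vertices of $H$ that

$$h_H(v)\le m\sum_{w\in\partial_Hv}\theta_{vw}z_{v\to w}+b_H(v).\tag{9}$$

For $w\in\partial_Hv\setminus\{o\}$, the induction hypothesis and (2) give $h_{H-v}(w)\le mz_{v\to w}+b_{H-v}(w)$. The corresponding term in (5) is $F_{\theta_{vw}}(h_{H-v}(w))$. There are two cases.

*The vertex $v$ is outside the ball.* Each neighbor $w$ is at distance at least $r$ from $o$, so $w\ne o$ and $b_{H-v}(w)\le b_r$. By (8), each term is at most $m\theta_{vw}z_{v\to w}$.

*The vertex $v$ is inside the ball.* A neighbor other than its parent is a child or lies outside the ball. For such a neighbor $b_{H-v}(w)=0$, and its term is at most $m\theta_{vw}z_{v\to w}$. Suppose $H$ contains the edge from $v$ to its parent $w$. If $w=o$, the term is at most $b_1=b_H(v)$. If $w\ne o$, it is at most $m\theta_{vw}z_{v\to w}+\theta b_{H-v}(w)$, and $\theta b_{H-v}(w)=b_H(v)$.

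This proves (9). The base case of two vertices is included, since it makes no use of the hypothesis.

By (2), the sum in (9) is at most $2B$. Thus $h_H(v)\le\varepsilon+b_H(v)$, and therefore

$$T_H(v,o)\le\begin{cases}\varepsilon&\text{if $H$ has no path of length at most $r$ from $v$ to $o$,}\\ \theta+\varepsilon&\text{in all cases.}\end{cases}\tag{10}$$

We may take $o$ to be $k$ or any neighbor of $k$. Condition 1 of Lemma 4 follows at once. For condition 2, either $i$ is farther than $r$ from $k$, or deleting the neighbor of $k$ on the tree path destroys the only short path. If condition 3 failed, there would be paths of length at most $r$ from $i$ to $k$ avoiding $j$, and from $i$ to $j$ avoiding $k$. Together with $(jk)$, they would contain a loop within distance $r+1$ of $k$, contrary to the hypothesis. Lemma 4 now applies. ∎

*Remark.* The same bound shows that indirect paths cannot cancel a substantial edge $(jk)$ at such a gene $k$. Apply (10) to $G$ with this edge removed. Since $J$ is a seminorm of $\log K$, we get $J(K^G_{jk})\ge\theta_{jk}-\operatorname{artanh}\varepsilon$. If $j,k$ are discrete and each pair of values has probability at least $p$, Pinsker's inequality gives $J(K^G_{jk})\le p^{-2}\sqrt{I_{jk}/2}$. So $\theta_{jk}\ge\sqrt{I_0}/p^2$ implies $I_{jk}>I_0$.

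For the converse results, the *ferromagnet* on a graph $H$ has spins $\sigma_x=\pm1$, uniform one-gene measures, and edge factors $1+\theta\sigma_x\sigma_y$. We write $\langle\cdot\rangle_H$ for its expectations. For $0\le s\le1$ put

$$D(s)=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big],\qquad\text{so that}\quad s^2/2\le D(s)\le s^2.$$

**Lemma 5.** Let $(x_e,y_e)$, $e\in R$, be pairs of vertices of $H$ with $\langle\sigma_{x_e}\sigma_{y_e}\rangle_H\ge a>0$. For each $e$, attach a new gene $u_e$ to $x_e$ and a new gene $v_e$ to $y_e$. Then there is an ambiguous family on this graph whose optional edges are the pairs $(u_ev_e)$. Every edge has strength in $[\theta^4a^2/8,\theta]$ and MI at least $\theta^4a^2/8$.

*Proof.* Each new gene takes the values $-1,0,1$, with $\nu=(\frac14,\frac12,\frac14)$. Attach the new genes by the factors $1+\theta\sigma_{x_e}u_e$ and $1+\theta\sigma_{y_e}v_e$, which have strength $\theta$.

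Put $\chi(u)=2u^2-1$. Give the optional edge the factor $1-\tau_e\chi(u_e)\chi(v_e)$, which has strength $\tau_e$. The edge is absent when $\tau_e=0$. For all $\sigma,v,\tau$,

$$\sum_u\nu(u)(1+\theta\sigma u)\big(1-\tau\chi(u)\chi(v)\big)=1.$$

So summing out either endpoint removes all dependence on $\tau_e$. The spins keep their ferromagnetic law, and $\tau_e$ affects no marginal of one or two genes except that of $(u_e,v_e)$.

Relative to $\nu\otimes\nu$, that pair has density $(1+\rho uv)(1-\tau_e\chi(u)\chi(v))$, where $\rho=\theta^2\langle\sigma_{x_e}\sigma_{y_e}\rangle_H$. Both its marginals are $\nu$. The event $uv\ne0$ has $\nu\otimes\nu$-probability $1/4$, and on it $\chi(u)\chi(v)=1$. Splitting the logarithm of the density therefore gives

$$I_{u_ev_e}=\frac{1-\tau_e}{4}D(\rho)+D(\tau_e).$$

By continuity, some $\tau\in(0,1)$ solves $D(\tau)/\tau=D(\rho)/4$. Both $\tau_e=0$ and $\tau_e=\tau$ then give the MI $D(\rho)/4\ge\rho^2/8$. The bounds on $D$ give $\rho^2/8\le\tau\le\rho^2/2\le\theta$. These two choices can be made independently for each $e$.

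Each attaching edge has MI $D(\theta)/2\ge\theta^2/4$. An edge $(xy)$ of $H$ has correlation $(\theta+w)/(1+\theta w)$, where $w$ is the correlation with that edge removed. Expanding the product of edge factors shows that $w\ge0$. So the edge has MI at least $D(\theta)\ge\theta^2/2$. ∎

*Proof of Theorem 2.* (a) Here $B=1$ and $\theta\le1/2$. Thus $r\le1+3\log_21400+3L/2$, and $2r+4\le3L+70$. In a graph of girth at least $2r+4$, every ball of radius $r+1$ induces a tree. Theorem 1 applies at every gene.

(b) Apply Lemma 5 to the two ends of a path with $g-2$ spins, taking $a=\theta^{g-3}$. The two resulting graphs are a path and a loop of length $g$. Every edge has MI at least $\theta^{2g-2}/8\ge\theta^{2g+1}>\theta^L=I_0$.

(c) Take a $\Delta$-regular graph $\Gamma$ of girth at least $g$, with $n$ vertices and $E=\Delta n/2$ edges. Arbitrarily large such graphs exist [14]. For a spanning subgraph $H$, let $Y(H)$ be the average of $\prod_{(xy)\in H}(1+\theta\sigma_x\sigma_y)$ over uniform spins. Adding an edge $(xy)$ multiplies $Y(H)$ by $1+\theta\langle\sigma_x\sigma_y\rangle_H$.

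Ruozzi [15] proved that, for binary models with log-supermodular factors, $\log Z$ is at least the Bethe functional at any locally consistent vertex and edge marginals $\pi_x,\pi_{xy}$. For the ferromagnet on $\Gamma$ this reads

$$\log Y(\Gamma)\ge(\Delta-1)\sum_x\mathrm{KL}\big(\pi_x\,\|\,\text{uniform}\big)-\sum_{(xy)}\mathrm{KL}\Big(\pi_{xy}\,\Big\|\,\frac{1+\theta\sigma_x\sigma_y}4\Big).$$

Choose $\pi_{xy}=[1+\theta\sigma_x\sigma_y+\mu(\sigma_x+\sigma_y)]/4$ with $\mu>0$ small. Then

$$\frac{\log Y(\Gamma)}E\ge\frac{2(\Delta-1)}\Delta D(\mu)-\frac{1+\theta}2D\Big(\frac{2\mu}{1+\theta}\Big)=\frac{(\Delta-1)\theta-1}{\Delta(1+\theta)}\,\mu^2+O(\mu^4).$$

Hence $\log Y(\Gamma)\ge2aE$ for some $a=a(\Delta,\theta)>0$.

Start with $H$ having no edges. As long as some remaining edge $(xy)$ of $\Gamma$ has $\langle\sigma_x\sigma_y\rangle_H<a$, add it to $H$. Let $R$ be the set of edges left at the end. Each pair in $R$ has correlation at least $a$ in the final $H$. Also $\log Y(H)\le aE$, so

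$$2aE\le\log Y(\Gamma)\le aE+|R|\log2,$$

and $|R|\ge aE$.

Apply Lemma 5 to $H$ and $R$. Each resulting graph is a subgraph of a subdivision of $\Gamma$, so it has degrees at most $\Delta$ and girth at least $g$. It has $N=n+2|R|\le3E$ genes. Take $\alpha=\min(a/3,\theta^4a^2/8)$. ∎

*Proof of Theorem 3.* (a) Call a self-avoiding path *short* if its length is at most $\ell_0=\lceil\log N/\log(1/(c\theta))\rceil$, and *long* otherwise. For each gene $j$, define two sums over paths of $\Gamma$ that end at $j$:

- $V_j$ is the sum of $\theta^{|p|}$ over long paths.
- $U_j$ is the sum of $\theta^{|p|+|p'|}$ over ordered pairs of distinct short paths with a common starting point.

Call $j$ *bad* if $\max(\sqrt{U_j},V_j)>\theta\varepsilon/2$. Let $S$ consist of the bad genes and their neighbors in $\Gamma$.

*Correctness outside $S$.* For nonnegative weights $w_p$ with sum $W$,

$$(W-\max_pw_p)^2\le W^2-\sum_pw_p^2=\sum_{p\ne p'}w_pw_{p'}.$$

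Hence, if $j$ is not bad, the paths of $G$ from any $i$ to $j$, apart from one shortest path, have total weight $\sum\theta^{|p|}\le\theta\varepsilon$.

Let $k\notin S$. The path bound in Lemma 2 gives condition 1 of Lemma 4. Conditions 2 and 3 are trivial if $i$ is not connected to $k$. Otherwise, let $p^*$ be the excepted shortest path from $i$ to $k$. Deleting the neighbor of $k$ on $p^*$ gives condition 2.

For condition 3, if $p^*$ passes through $j$, then $T_{G-j}(i,k)\le\varepsilon$. If it does not, each path from $i$ to $j$ in $G-k$ extends by $(jk)$ to a path other than $p^*$. So $\theta\,T_{G-k}(i,j)\le\theta\varepsilon$. Thus ARACNE is correct at $k$.

*Size of $S$.* First, $\mathbb E\sum_jV_j\le N\sum_{\ell>\ell_0}(c\theta)^\ell=O(1)$.

Next, condition on the presence of a short path $p$ of length $\ell$. Another path with the same ends consists of one or more stages, followed by a determined final run along $p$. A stage is a possibly empty run along $p$, followed by an excursion that uses no edge of $p$ and meets $p$ only at its ends. All excursion edges are distinct, so they are present independently. The total expected weight of one stage is at most

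$$\frac2{1-\theta}\,(\ell+1)\sum_{d\ge1}N^{d-1}\Big(\frac{c\theta}N\Big)^d\le\frac{C_0(\ell+1)}N,\qquad C_0=\frac2{(1-\theta)(1-c\theta)}.$$

For large $N$ this is at most $1/2$, and bounded $N$ can be absorbed in the constant. Summing over the number of stages and then over $p$ gives

$$\mathbb E\sum_jU_j\le\sum_{\ell\le\ell_0}N(c\theta)^\ell\,\frac{2C_0(\ell+1)}N=O(1).$$

Finally,

$$|S|\le\sum_j(1+\deg_\Gamma j)\Big(\frac{4U_j}{\theta^2\varepsilon^2}+\frac{2V_j}{\theta\varepsilon}\Big).$$

Given the presence of one or two paths ending at $j$, the expected degree of $j$ is at most $c+2$. So $\mathbb E|S|=O(1)$.

(b) Choose $\delta\in(0,1)$ with $(1-\delta)c\theta>1$. Set aside $\lfloor\delta N\rfloor$ genes, and let $H$ be the subgraph of $\Gamma$ induced on the others.

By the random-cluster representation and its comparison with independent percolation [16], $\langle\sigma_x\sigma_y\rangle_H$ is at least the probability that $x$ and $y$ remain connected when each edge of $H$ is kept with probability $\theta$. The thinned graph is a supercritical Erdős–Rényi graph. With probability tending to 1, one of its components contains at least a fixed fraction $\zeta>0$ of its vertices [17].

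So, with probability tending to 1 over $H$, such a component has conditional probability at least $1/2$. The mean correlation over ordered pairs is then at least $\zeta^2/2$. Consequently, at least a fraction $a=\zeta^2/4$ of the ordered pairs have correlation at least $a$.

With probability tending to 1, the genes set aside contain a matching of $\Omega(N)$ edges [17]. For each such gene $u$ with a neighbor in $H$, choose one such neighbor $x(u)$ uniformly. These choices are independent of each other, of $H$, and of the matching. Each exists with probability bounded away from zero, and is then uniform on the vertices of $H$.

By the law of large numbers, with probability tending to 1, $\Omega(N)$ matching edges $(uv)$ satisfy $\langle\sigma_{x(u)}\sigma_{x(v)}\rangle_H\ge a$. Apply Lemma 5 with these as the optional edges, and leave the unused genes isolated. ∎

**Appendix B – Relations to Graphical Models and Statistical Physics**

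The equation $(\Delta-1)\theta=1$ defines the classical critical point of the Ising model on the $\Delta$-regular tree. Recursion (5) bounds an arbitrary pairwise model by the Ising recursion on its tree of self-avoiding paths. Its proof uses the vertex-splitting idea of Weitz [18]. Lemma 1 is a form of Birkhoff's contraction theorem [19], with the hyperbolic-tangent sharpening studied by Cohen and Fausti [20]. We include its proof for completeness.

At the critical point, the linear path bound need not be small. The proof of Theorem 1 instead uses the cubic term of the recursion in (8). A target whose surrounding is a tree of radius $r$ acts on the rest of the network like an external field of order $\theta^r$. The response is at most of order $\theta^{r/3}$, as in the mean-field critical isotherm. This is the origin of the factor 3 in the radius.
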